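# Unsupervised Sensor Selection Without the Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic and crowd-sourcing systems often have to choose among tests of different prices without learning which predictions were right. Regret guarantees for this unsupervised sensor selection (USS) problem rest on two assumptions. One is the Weak Dominance (WD) property. The other is a cascade, in which using a sensor reveals the outputs of all cheaper sensors for free. We remove the cascade and determine how small the regret can be. When each of $K$ sensors is paid for whenever it is read, the minimax regret under WD is $\Theta\big(T^{2/3}(\ln T)^{1/3}(\ln\min\{K,T\})^{2/3}\big)$. If $K\to\infty$ and $\ln K=o(\ln T)$, it equals
$$(1+o(1))\,(T\ln K/\pi)^{2/3}(\ln T)^{1/3}.$$
If the learner may order more sensors after seeing the first outputs of a round, the dependence on $K$ disappears, but the factor $(\ln T)^{1/3}$ remains.

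## 1 Introduction

An expensive test is worth its price only if it prevents enough mistakes. Without ground truth, mistakes cannot be counted, and a learner can only see how often tests disagree. Hanawal, Szepesvári and Saligrama [1] showed that disagreements identify the best sensor under a Strong Dominance (SD) property, and more generally under WD. Verma, Hanawal, Szepesvári and Saligrama [2] proposed the algorithm USS-UCB. They state regret bounds $O((K\ln T)^{1/3}T^{2/3})$ under WD and $O(\sqrt{KT\ln T})$ under SD, and they drop the requirement that the sensors be ordered by accuracy.

These results use the cascade to obtain comparisons at no extra charge. Separate laboratories or crowd workers offer no such discount: comparing two of them means paying both. Relaxing the cascade is posed as a direction for future work in [3].

The obvious approach pays for $\varepsilon^{-2}$ samples of every sensor, which leads to regret of order $K^{1/3}T^{2/3}$ up to logarithms. We show that WD allows much smaller regret, and we find the limit. Our contributions are the following.

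- We give an algorithm, USS-ML, whose regret grows with $K$ only as $(\ln K)^{2/3}$. It needs neither the cascade nor an ordering by accuracy (Section 3).
- We prove a matching lower bound, with all logarithms, for every $K\ge2$. We also show that the $\sqrt T$ rate under SD is lost without the cascade (Section 4).
- We show that two stages of reading per round remove the dependence on $K$, and that further stages do not improve the order (Theorem 1).
- We determine the leading constant, $\pi^{-2/3}$, when $K$ is large but subpolynomial in $T$ (Section 5).

### 1.1 Related Work

The closest works are [1, 2] and the Thompson sampling analysis [3], all of which assume the cascade. We quote the problem-independent bounds of [2] for comparison only. Their proof takes a threshold $\xi'$ below the margin $\xi$ of the instance and later tunes $\xi'$ independently of $\xi$, and nothing here relies on it. Verma et al. [4] allow subsets of tests, with one classifier per subset, and evaluate their algorithms empirically.

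For bandits with paid observations of the losses, Seldin et al. [5] obtain regret of order $K^{1/3}T^{2/3}$ up to logarithms. Saad et al. [6] study best-arm identification when correlated arms can be queried together. In our problem no loss is ever observed.

Several of our tools are borrowed. The estimator in Section 3 is multilevel Monte Carlo [7, 8], in the borderline regime where a squared logarithm is known to appear in its cost. Its two-stage version follows the idea of adaptive refinement (see [9]). The change of measure is from [10], and the plan of guessing an answer cheaply and then verifying it is from [11]. The quantity $(\ln K)/\pi$ is familiar as the asymptotic Schur multiplier norm of triangular truncation [12]. Our hard perturbation is built from the classical Hilbert kernel.

## 2 USS Problem Without the Cascade

An instance consists of an unknown law of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$ and known prices $0\le C_1\le\dots\le C_K\le1$. Thus no sensor costs more than a mistake. Let $\gamma_j=\mathbb P\{Y^j\ne Y\}$, let $i^\star$ be the last minimizer of $C_j+\gamma_j$, and let $\Delta_j=C_j+\gamma_j-C_{i^\star}-\gamma_{i^\star}\in[0,2]$.

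The horizon $T$ is known, and each round draws a fresh independent vector. The learner chooses a sensor $I_t$, whose output is its prediction, and a set $A_t\subseteq[K]\setminus\{I_t\}$ of additional sensors. It reads and pays for exactly the sensors in $\{I_t\}\cup A_t$. It never sees the label. With $C(A)=\sum_{j\in A}C_j$, the regret is
$$\mathcal R_T=\sum_{t=1}^T\big(\Delta_{I_t}+C(A_t)\big).$$
A round with $r$ readings contributes between $0$ and $2r$. In particular, cutting a procedure off at the horizon cannot increase its regret.

By default all choices are made before any output of the round is seen, as in [2]. We call this the *one-stage* model. In the *$s$-stage* model, $I_t$ is still fixed at the start and read in the first stage. The set $A_t$ is ordered in up to $s$ batches, each of which may depend on the outputs already read.

### 2.1 Strong and Weak Dominance

Let $p_{ij}=\mathbb P\{Y^i\ne Y^j\}$. For $i\le j$, define the *excess* $e_{ij}=p_{ij}-(C_j-C_i)$. Since $|\gamma_i-\gamma_j|\le p_{ij}$,
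$$\Delta_i-\Delta_j\le e_{ij}\qquad(i\le j).\tag{1}$$

**Definition 1** ([1, 2]). An instance satisfies SD if, almost surely, $Y^i=Y$ implies $Y^j=Y$ for all $j>i$. It satisfies WD if $e_{i^\star j}<0$ for all $j>i^\star$.

Let $R_s^*(T,K)$ be the infimum over $s$-stage algorithms of the supremum of $\mathbb E\mathcal R_T$ over WD instances, including their prices. Our upper bounds allow arbitrary error rates. Our lower bounds use only instances in which $\gamma_j$ is nonincreasing.

## 3 Algorithm Under WD Property

Under WD, a pair $i<j$ with $e_{ij}>0$ rules out $i$, and a pair with $e_{ij}<0$ rules out $j$. So the sensors that are hard to rule out have nearly zero excess with one another.

**Definition 2.** A set $V\subseteq[K]$ is *$\eta$-aligned* if $|e_{ij}|\le\eta$ for all $i<j$ in $V$.

Every set is $1$-aligned. When $\eta$ is small, members with similar prices rarely disagree, so one can stand in for another.

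**Lemma 1.** *Let $V$ be $\eta$-aligned with $|V|\le n$, where $n\ge2$. Let $0<\zeta\le\eta\le1$ and $0<\delta\le1/2$. All excesses within $V$ can be estimated to accuracy $\zeta$, with probability at least $1-\delta$, using*

- *$O\big((\ln^2n+n\eta)\,\zeta^{-2}\ln(n/\delta)\big)$ readings with one stage, or*
- *$O\big((1+n\eta)\,\zeta^{-2}\ln(n/\delta)\big)$ expected readings with two stages.*

The proof is in Appendix A.

### 3.1 USS-ML

> **Input:** $\varepsilon\in[2/T,1/2]$. Set $n=\min\{K,\lceil1/\varepsilon\rceil\}$ and $\eta=1$.
>
> 1. Split $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal price intervals. Let $V$ contain the last sensor of each nonempty interval.
> 2. While $\eta\ge16\varepsilon$:
>    - Compute estimates $\hat e_{ij}$ by Lemma 1, with $\zeta=\eta/8$ and $\delta=T^{-3}$.
>    - For each $i<j$ in $V$, mark $i$ if $\hat e_{ij}>\eta/4$, and mark $j$ if $\hat e_{ij}<-\eta/4$.
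>    - Remove the marked sensors, unless all are marked. Halve $\eta$.
> 3. Use sensor $\min V$ alone in the remaining rounds.

### 3.2 Regret Analysis

**Proposition 1.** *Under WD, the expected regret of USS-ML is $O(T\varepsilon+\varepsilon^{-2}\ln^2n\,\ln T)$ with one stage and $O(T\varepsilon+\varepsilon^{-2}\ln T)$ with two.*

*Proof.* Let $k\ge i^\star$ be the sensor retained from the interval of $i^\star$. WD gives $p_{i^\star k}\le C_k-C_{i^\star}\le\varepsilon$, so $\Delta_k\le2\varepsilon$. By (1), $e_{ik}\ge-2\varepsilon$ for $i<k$. For $j>k$, the triangle inequality and WD give
$$e_{kj}\le p_{i^\star k}+p_{i^\star j}-(C_j-C_k)\le2\varepsilon.$$

Suppose a phase starts with an $\eta$-aligned set containing $k$, and its estimates are accurate. Then $k$ is not marked, because $2\varepsilon+\eta/8\le\eta/4$. Any two survivors have $|e_{ij}|\le3\eta/8$, so the new set is $\eta/2$-aligned.

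By induction, all phases succeed with probability at least $1-T^{-2}$. Since $\mathcal R_T\le2nT\le2T^2$, failure contributes at most $2$. On success, (1) gives $\Delta_{\min V}\le16\varepsilon+\Delta_k\le18\varepsilon$. The exploration term follows by summing Lemma 1 over dyadic $\eta\ge16\varepsilon$ and using $n\le2/\varepsilon$. ∎

## 4 Lower Bounds

The two logarithms have different causes. The factor $\ln T$ comes from an asymmetry in WD. A tiny change in the outputs can make an expensive optimal sensor badly suboptimal, so the learner needs high confidence before settling on it. The factor $\ln^2K$ comes from spreading that change over all scales of price, so that every set of readings detects little of it.

We use the following inequality [10]. Let $q,q'$ be the expectations of one $[0,1]$-valued function of the transcript under two instances. Then the divergence between the two transcript laws satisfies
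$$\mathrm{KL}\ \ge\ \max\big\{q\ln(1/q')-\ln2,\ \ 2(q-q')^2\big\}.\tag{2}$$

### 4.1 Hard Instances

Fix $1\le m\le K-1$ and $\alpha\in(0,1/2]$. Put $h=(1-\alpha)/m$ and take $0<\varepsilon<\alpha h/2$. Relabel the last $m+1$ sensors as $0,\dots,m$, with prices $C_j=\alpha+jh$. Any earlier sensors are copies of sensor $0$, with the same price and output. Replacing a copy by sensor $0$ never increases the regret, so we ignore the copies.

For $u\in[-\varepsilon,\varepsilon]^{m+1}$, let $X$ have the law
$$\mathbb P\{X=0\}=\alpha+u_0-u_m,\qquad \mathbb P\{X=j\}=h+u_j-u_{j-1}\quad(1\le j\le m).$$
Let $Z$ be an independent fair bit, and set $Y^j=Z\oplus\mathbf 1\{X>j\}$. Then $e_{ij}=u_j-u_i$. Let $k$ be the last maximizer of $u$. We attach the label in one of two ways.

- In $\theta_{\rm SD}(u)$, set $Y=Z$. Then SD holds and $\Delta_j=u_k-u_j$.
- In $\theta(u)$, set $Y=Z$ if $X\le k$, and otherwise let $Y$ be a fresh fair bit.

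In $\theta(u)$ we have $\gamma_j=\mathbb P\{j<X\le k\}+\frac12\mathbb P\{X>k\}$. Hence $i^\star=k$, WD holds, and
$$\Delta_j=u_k-u_j\quad(j\le k),\qquad \Delta_j=(j-k)h\quad(j>k).\tag{3}$$

We perturb $u$ by a function that is tall but has small increments at every scale.

**Lemma 2.** *For each integer $M\ge1$ there is $\phi:\mathbb Z\to[0,\infty)$, maximal at $0$ and vanishing for $|x|\ge M$, such that*
$$\phi(0)\ge\frac{\ln(M+1)}{\pi},\qquad \sum_x\big(\phi(x+d)-\phi(x)\big)^2\le\min\{d,2M\}\quad\text{for all }d\ge1.$$

Take $M\le m/2$ and $\mathcal X=\{M,\dots,m-M\}$. For $x\in\mathcal X$ and $\delta_x>0$, let $u^x_j=u_j+\delta_x\phi(j-x)$. Let $\mathrm{KL}_x$ be the divergence of the transcript law under $u$ relative to that under $u^x$. It does not depend on how the label is attached.

**Lemma 3.** *If $u$ and all $u^x$ lie in $[-\varepsilon,\varepsilon]^{m+1}$, then every one-stage algorithm satisfies*
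$$\mathbb E_u\sum_tC(A_t)\ \ge\ 2\kappa\sum_{x\in\mathcal X}\frac{hC_x\,\mathrm{KL}_x}{\delta_x^2},\qquad\text{where }\kappa=\frac{1-2\varepsilon/(\alpha h)}{1+5Mh/\alpha^2}.$$

The two lemmas are proved in Appendices B and C.

### 4.2 Minimax Regret

We choose the gaps so that ruling out a cheap sensor costs the learner as much as it saves. Define
$$G(y)=(1-y^2)^{1/3},\qquad |G'(y)|=\frac{2y}{3G(y)^2}.$$
The function $G$ is decreasing and concave on $[0,1]$.

**Proposition 2.** *With $\Lambda=\ln(h/\varepsilon)$ and $a_x=h|G'(C_{x-1})|$,*
$$R_1^*(T,K)\ \ge\ \Big(1-\frac{\ln2}{\Lambda}\Big)\min\Big\{T\varepsilon,\ \frac{3\kappa\,\phi(0)^2\Lambda}{\varepsilon^2}\Big\}\sum_{x\in\mathcal X}a_x.$$

*Proof.* Let $R$ be the worst-case regret of an algorithm. Concavity gives $\sum_xa_x\le1$, so we may assume $R\le T\varepsilon$.

Put $g_j=\varepsilon G(C_j)$, $u=-g$ and $\delta_x=g_{x-1}/\phi(0)$. Then $u$ and all $u^x$ lie in the required range. In $\theta(u)$, sensor $m$ is optimal and $\Delta_j=g_j$.

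We have $u^x_x>0$, while $u^x_j\le0$ for $j\ge x+M$. By (3), every $j\ge x+M$ therefore has gap at least $h$ in $\theta(u^x)$. Let $q_x$ be the expected fraction of rounds with $I_t\ge x+M$ under $\theta(u)$. Under $\theta(u^x)$ this fraction has expectation at most $R/(hT)\le\varepsilon/h$. So (2) gives
$$1-q_x+\frac{\mathrm{KL}_x}{\Lambda}\ \ge\ 1-\frac{\ln2}{\Lambda}.\tag{4}$$

Write $g_j=\sum_{i>j}(g_{i-1}-g_i)$ and apply Lemma 3. The regret on $\theta(u)$ then yields
$$R\ \ge\ \sum_{x\in\mathcal X}\Big[T(g_{x+M-1}-g_{x+M})(1-q_x)+\frac{2\kappa\,\phi(0)^2hC_x}{g_{x-1}^2}\,\mathrm{KL}_x\Big].$$
By concavity, $g_{x+M-1}-g_{x+M}\ge\varepsilon a_x$. By the formula for $G'$, $2hC_x/g_{x-1}^2\ge3a_x/\varepsilon^2$. Applying (4) to each term proves the claim. ∎

**Theorem 1.** *For all $T$ above an absolute constant, all $K\ge2$ and all $s\ge2$,*
$$R_1^*(T,K)=\Theta\Big(T^{2/3}(\ln T)^{1/3}\big(\ln\min\{K,T\}\big)^{2/3}\Big),\qquad R_s^*(T,K)=\Theta\Big(T^{2/3}(\ln T)^{1/3}\Big).$$
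*The implied constants are absolute.*

*Proof.* For the upper bounds, use Proposition 1 with $\varepsilon^3=T^{-1}\ln T\,\ln^2\min\{K,T\}$ and with $\varepsilon^3=T^{-1}\ln T$, respectively.

*Lower bound for one stage and $K\ge3$.* Take
$$\alpha=\tfrac12,\quad m=\min\{K-1,\lfloor T^{1/8}\rfloor\},\quad M=\lceil m/4\rceil,\quad \varepsilon^3=T^{-1}\ln T\,\ln^2(m+1).$$
For large $T$ we have $\kappa\ge1/12$ and $\Lambda\ge\frac16\ln T$. Also $|\mathcal X|\ge m/4$ and $a_x\ge h/3$, so $\sum_xa_x\ge1/24$. Since $\phi(0)=\Omega(\ln(m+1))$, Proposition 2 gives $\Omega(T\varepsilon)$. Finally, $\ln(m+1)\ge\frac18\ln\min\{K,T\}$.

*Lower bound for any number of stages and any $K\ge2$.* Take $m=1$, $\alpha=h=1/2$ and $\varepsilon^3=T^{-1}\ln T$. Compare $\theta(u)$ and $\theta(u')$, where $u=(-\varepsilon,0)$ and $u'=(0,-\varepsilon)$. By (3), $\Delta_0=\varepsilon$ in the first and $\Delta_1=1/2$ in the second.

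The output of $I_t$ is a fair bit independent of $X$. So the decision to read the other sensor is independent of the current $X$. Doing so costs at least $1/2$ and reveals a Bernoulli$(\frac12\pm\varepsilon)$ variable, which adds at most $16\varepsilon^2$ to the divergence.

Let $q$ be the expected fraction of rounds with $I_t=1$ under $\theta(u)$. If the worst-case regret $R$ is at most $T\varepsilon$, then (4) holds as before, and
$$R\ \ge\ T\varepsilon(1-q)+\frac{\mathrm{KL}}{32\varepsilon^2}\ \ge\ \Big(1-\frac{\ln2}{\Lambda}\Big)\min\Big\{T\varepsilon,\frac{\Lambda}{32\varepsilon^2}\Big\}=\Omega(T\varepsilon).$$
This also covers one stage with $K=2$. ∎

**Corollary 1.** *Consider the cascade of [2] with $C_K\le1$. Suppose each output before $I_t$ is revealed only if ordered in advance, for a fixed fee $f>0$. Then the minimax regret under WD has the order of $R_1^*(T,K)$, with constants depending on $f$.*

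*Proof.* For the upper bound, run one-stage USS-ML with $I_t$ the last sensor read. A round with $r$ readings costs at most $(2+f)r$. Conversely, an algorithm for this cascade is also an algorithm in our model. Since $C(A_t)\le|A_t|$, its regret in our model is at most $\max\{1,1/f\}$ times its regret in the cascade. ∎

Strong dominance does not remove the dependence on $K$ or restore the exponent $1/2$.

**Proposition 3.** *For $K\ge11$ and large $T$, every one-stage algorithm has expected regret $\Omega\big((T\ln\min\{K,T\})^{2/3}\big)$ on some SD instance.*

The proof is in Appendix D.

## 5 The Leading Constant

**Theorem 2.** *If $K,T\to\infty$ with $\ln K=o(\ln T)$, then*
$$R_1^*(T,K)=(1+o(1))\Big(\frac{T\ln K}{\pi}\Big)^{2/3}(\ln T)^{1/3}.$$

Throughout this section, let
$$\varepsilon=\Big(\frac{\ln T\,\ln^2K}{\pi^2T}\Big)^{1/3},\qquad \eta=\varepsilon\ln T.$$
The claim is that $R_1^*\sim T\varepsilon$. Note that $K^c\eta\to0$ for every fixed $c$. Fix $\beta\in\{1/2,1/3,\dots\}$ and let $\lambda=\beta^3$. Asymptotic terms may depend on $\beta$, but they are uniform over instances.

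Dyadic scales lose a constant factor, so we need a finer estimator that uses all spacings.

**Lemma 4.** *Let $V$ be $\eta$-aligned and $w\in V$. Let $B\subseteq V$ consist of sensors that precede $w$ and have prices in $[y-\lambda,y]$, where $\lambda\le y\le1$. Let $\tau\in[\beta,2]$. For large $T$ there is a one-stage procedure with regret at most*
$$(1+\beta+o(1))\,\frac{2\lambda y}{3\tau^2}\,T\varepsilon$$
*that returns estimates $\tilde e_{kw}$ for $k\in B$. For each such $k$, either sign, and $0<\sigma\le2$,*
$$\mathbb P\{\pm(\tilde e_{kw}-e_{kw})\ge\sigma\varepsilon\}\le T^{-\sigma^2/(3\tau^2)}.$$

The proof is in Appendix E.

### 5.1 USS-Verify

Split $[0,1]$ into $1/\lambda$ blocks with right endpoints $y_b=b\lambda$. Let $b(k)$ be the block containing $C_k$, and let $\tau_b=G(y_b)+\beta$.

> 1. **Screen.** Starting from $V=[K]$ and $n=K$, run the phases of USS-ML until their alignment parameter is at most $\eta$.
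> 2. **Guess.** Compute $\hat e_{ij}$ on $V$ by Lemma 1, with $\zeta=\beta\varepsilon$ and $\delta=(\ln T)^{-2}$, and put $\hat e_{kk}=0$. Let $w$ be the first $k\in V$ with $\hat e_{kj}\le\beta\varepsilon$ for all later $j\in V$. Let $z\le w$ be the first $k\in V$ with $\hat e_{kw}\le(\tau_{b(k)}+2\beta)\varepsilon$.
> 3. **Verify.** In each block $b$, apply Lemma 4 with $y=y_b$ and $\tau=\tau_b$ to the members of $V$ that precede $z$. Accept if $\tilde e_{kw}>\tau_{b(k)}\varepsilon$ for all of them.
> 4. **Commit.** On acceptance, use $z$ alone from then on. Otherwise run USS-ML from scratch with input $\varepsilon$.

### 5.2 Proof of Theorem 2

*Lower bound.* In Proposition 2, fix $\alpha$ and take $m=K-1$ and $M=\lfloor m/\ln m\rfloor$. Then $\kappa\to1$, $\Lambda\sim\frac13\ln T$, and $\phi(0)\ge(1-o(1))(\ln K)/\pi$. So the minimum in that proposition is $(1-o(1))T\varepsilon$. By concavity,
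$$\sum_xa_x\ \ge\ G(C_{M-2})-G(C_{m-M-1})\ \longrightarrow\ G(\alpha).$$
Letting $\alpha\to0$ gives $\liminf R_1^*/(T\varepsilon)\ge1$.

*Upper bound.* Step 1 costs $O\big((\eta^{-2}\ln^2K+K/\eta)\ln T\big)=o(T\varepsilon)$. The argument of Proposition 1, with $k=i^\star$, shows that it ends with an $\eta$-aligned set containing $i^\star$, except with probability $T^{-2}$. The exception contributes $O(1)$, so we condition on success. Step 2 costs $O\big(\varepsilon^{-2}\ln^2K\,\ln(K\ln T)\big)=o(T\varepsilon)$.

For Step 3, let $H(y)=2y/\big(3(G(y)+\beta)^2\big)$. This function is increasing and is at most $\min\{|G'(y)|,\beta^{-2}\}$. Hence
$$\sum_{b\le b(z)}\lambda H(y_b)\ \le\ \int_0^{y_{b(z)}}|G'|+\lambda\beta^{-2}\ =\ 1-G(y_{b(z)})+\beta.$$
So whatever happens in Step 2, the regret of Step 3 is at most
$$\big(1-G(y_{b(z)})+3\beta+o(1)\big)\,T\varepsilon.\tag{5}$$
A restart in Step 4 has conditional expected regret $O(T\varepsilon)$, by Proposition 1.

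Suppose first that the estimates of Step 2 are accurate. Then $i^\star$ meets the condition defining $w$, so $w\le i^\star$. By (1),
$$\Delta_w\le e_{wi^\star}\le2\beta\varepsilon,\qquad \Delta_z\le e_{zw}+\Delta_w\le\big(G(y_{b(z)})+6\beta\big)\varepsilon.$$
Every $k<z$ in $V$ has $e_{kw}>(\tau_{b(k)}+\beta)\varepsilon$. By Lemma 4, rejection has probability at most $KT^{-\beta^2/12}=o(1)$. Adding $T\Delta_z$ to (5), Steps 3 and 4 cost at most $(1+9\beta+o(1))T\varepsilon$ in expectation.

Suppose next that the estimates of Step 2 are inaccurate, which has probability at most $(\ln T)^{-2}$.

- If $z\le i^\star$, then $\Delta_z\le e_{zi^\star}\le\eta$. Committing costs at most $T\varepsilon\ln T$.
- If $z>i^\star$, then Step 3 tests $i^\star$, and $e_{i^\star w}<0$ by WD. By Lemma 4, acceptance has probability at most $T^{-1/3}$. Committing costs at most $2T^{2/3}$ in expectation.

Including Step 3 and a possible restart, this event contributes $O(T\varepsilon/\ln T)$.

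Hence $\limsup R_1^*/(T\varepsilon)\le1+9\beta$, and $\beta$ can be taken arbitrarily small. ∎

## 6 Conclusion

Weak dominance supports learning even when every comparison is paid for. The minimax regret is then of order $T^{2/3}(\ln T)^{1/3}(\ln\min\{K,T\})^{2/3}$, and one extra stage of reading removes the last factor. For large subpolynomial $K$, with prices in $[0,1]$, the one-stage constant is $\pi^{-2/3}$.

We have not determined the constant for fixed $K$ or for $K$ polynomial in $T$. Under SD, a factor $(\ln T)^{1/3}$ separates Proposition 3 from the upper bound inherited from WD.

---

# Supplementary Material

We use Bernstein's inequality in the following form. A sum of independent centered variables, each at most $c$ in absolute value and with total variance at most $v$, is at least $t$ with probability at most $\exp\big(-t^2/(2v+2ct/3)\big)$.

## A Proof of Lemma 1

Let $L=\lceil\log_2\min\{n,1/\eta\}\rceil$. Then $\eta\le2^{1-L}$ and $n2^{-L}\le1+n\eta$. For each $j\in V$ we define proxies $Y^{j,\ell}$ at levels $0\le\ell\le L$, and we set $Y^{j,L+1}=Y^j$.

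**One-stage proxies.** Partition $[0,1]$ into $2^\ell$ dyadic price intervals. Let $V_\ell$ contain the first member of $V$ in each nonempty interval, so that $V_{\ell-1}\subseteq V_\ell$. Let $Y^{j,\ell}$ be the output of the member of $V_\ell$ in the interval of $j$. It differs from $Y^j$ with probability at most $2^{-\ell}+\eta\le3\cdot2^{-\ell}$. All proxies at level $\ell$ together need at most $2^\ell$ readings.

**Two-stage proxies.** Level $0$ is unchanged. For $1\le\ell\le L$, let $r=\lfloor\ell/2\rfloor$. In the first stage, read the first and last members of $V$ in each dyadic interval of length $2^{-r}$. If they agree, their common output is the proxy throughout that interval. Otherwise, read the at most $2^{\ell-r}$ members of $V_\ell$ in it and use the one-stage proxy.

For $i\le j\le k$ in $V$,
$$\mathbb P\{Y^i=Y^k\ne Y^j\}=\tfrac12(p_{ij}+p_{jk}-p_{ik})=\tfrac12(e_{ij}+e_{jk}-e_{ik})\le\tfrac32\eta.$$
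So the two-stage proxy differs from $Y^j$ with probability at most $6\cdot2^{-\ell}$. Each interval is refined with probability at most $3\cdot2^{-r}$. The expected number of readings is therefore at most $2^{r+1}+3\cdot2^{\ell-r}=O(2^{\ell/2})$.

**The estimator.** For a pair $i<j$ and $1\le\ell\le L+1$, let
$$D_\ell=\mathbf 1\{Y^{i,\ell}\ne Y^{j,\ell}\}-\mathbf 1\{Y^{i,\ell-1}\ne Y^{j,\ell-1}\}.$$
Computing both levels in the same round gives $D_\ell$ for all pairs at once. All level-$0$ proxies coincide, so $\sum_\ell\mathbb ED_\ell=p_{ij}$. Also $|D_\ell|\le1$, and $D_\ell=0$ unless one of four proxies is wrong. Hence $\mathbb ED_\ell^2\le36\cdot2^{-\ell}$.

Let $b=\ln(n^2/\delta)$ and take positive weights $\mu_\ell$ with sum at most $1$. Average $D_\ell$ over
$$N_\ell=\big\lceil80\,b\,2^{-\ell}/(\mu_\ell\zeta^2)\big\rceil$$
fresh rounds, and sum the averages over $\ell$. The total variance is at most $36\zeta^2/(80b)$. Since $2^\ell\le4/\eta\le4/\zeta$, each centered summand is at most $2/N_\ell\le\zeta/(10b)$ in absolute value. By Bernstein's inequality, the error exceeds $\zeta$ with probability at most $2e^{-b}$. A union bound over pairs gives the accuracy claim.

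**The cost.** The quantity inside each ceiling is at least $1$, so rounding at most doubles it. Take $\mu_{L+1}=1/2$. The last level then uses $O((1+n\eta)b\zeta^{-2})$ readings.

With one stage, take $\mu_\ell=1/(2L)$ for $1\le\ell\le L$. These levels use $O(L^2b\zeta^{-2})$ readings. With two stages, take $\mu_\ell=2^{-\ell/4}/11$. They then use $O\big(b\zeta^{-2}\sum_\ell2^{-\ell/4}\big)=O(b\zeta^{-2})$ expected readings. ∎

## B Proof of Lemma 2

Define
$$\psi(x)=\frac{\big(1-|x-\frac12|/M\big)_+}{\pi(\frac12-x)},\qquad \phi(x)=\sum_{i\le x}\psi(i).$$
The function $\psi$ is supported on $\{1-M,\dots,M\}$, is nonnegative for $x\le0$, and satisfies $\psi(1-x)=-\psi(x)$. So $\phi$ is nonnegative, maximal at $0$, and zero for $|x|\ge M$. Moreover,
$$\pi\phi(0)=\sum_{i=1}^M\frac1{i-1/2}-1\ \ge\ 1+\ln\frac{2M+1}{3}\ \ge\ \ln(M+1).$$

Pairing $x$ with $1-x$ in the Fourier series gives
$$|\hat\psi(\omega)|=\Big|\frac4\pi\sum_{n\text{ odd},\ 0<n<2M}\Big(1-\frac n{2M}\Big)\frac{\sin(n\omega/2)}{n}\Big|.$$
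The expression inside the absolute value is a Fejér mean of the square wave $\operatorname{sign}(\sin t)$ at $t=\omega/2$. The Fejér kernel is a probability density, so $|\hat\psi|\le1$.

The function $\phi(\cdot+d)-\phi$ is the convolution of $\psi$ with the indicator of $d$ consecutive integers. By Parseval's identity its squared norm is at most $d$.

For $d=2M$ the two translates have disjoint supports, which gives $2\|\phi\|_2^2\le2M$. Since $\phi\ge0$, the squared norm is at most $2\|\phi\|_2^2\le2M$ for every $d$. ∎

## C Proof of Lemma 3

Suppose a round reads $S=\{j_1<\dots<j_r\}$. The first output is a fair bit independent of $X$. The others reveal only which cell contains $X$, where the cells are $(j_1,j_2],\dots,(j_{r-1},j_r]$ and the complement of $(j_1,j_r]$.

Let $\rho=1-2\varepsilon/(\alpha h)$. Under both $u$ and $u^x$, a cell $(a,b]$ has probability at least $\rho h(b-a)$, and the complementary cell has probability at least $\rho\alpha$. Taylor's theorem gives
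$$p\ln(p/q)-p+q\le\frac{(p-q)^2}{2\min\{p,q\}}.$$
Summing over cells, the divergence contributed by the round is at most $\delta_x^2J_x(S)/(2\rho)$, where
$$J_x(S)=\sum_{i<r}\frac{d_x(j_i,j_{i+1})}{h(j_{i+1}-j_i)}+\frac{d_x(j_1,j_r)}{\alpha},\qquad d_x(a,b)=\big(\phi(b-x)-\phi(a-x)\big)^2.$$

For $a<b$, Lemma 2 gives $\sum_xd_x(a,b)\le\min\{b-a,2M\}$. If $d_x(a,b)\ne0$, then $x<b+M$, and so $C_x\le C_a+Mh+(b-a)h$. Therefore
$$\sum_{x\in\mathcal X}\frac{C_x\,d_x(a,b)}{b-a}\le C_a+3Mh,\qquad \sum_{x\in\mathcal X}\frac{hC_x\,d_x(j_1,j_r)}{\alpha}\le\frac{2Mh}{\alpha}.$$
Every price is at least $\alpha$, and $J_x(S)=0$ when $r=1$. It follows that
$$\sum_{x\in\mathcal X}hC_xJ_x(S)\ \le\ \Big(1+\frac{5Mh}{\alpha^2}\Big)\sum_{i<r}C_{j_i}.$$
The last sum is at most $C(A_t)$, whichever member of $S$ is $I_t$.

By the chain rule, $\mathrm{KL}_x\le\frac{\delta_x^2}{2\rho}\,\mathbb E_u\sum_tJ_x(\{I_t\}\cup A_t)$. Multiplying by $2\kappa hC_x/\delta_x^2$ and summing over $x$ proves the lemma. ∎

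## D Proof of Proposition 3

Take $\alpha=1/2$, $m=\min\{K-1,\lfloor T^{1/8}\rfloor\}\ge10$ and $M=\lfloor m/10\rfloor$. Let $\varepsilon^3=\phi(0)^2/T$, $u=0$ and $\delta_x=\varepsilon/\phi(0)$. Since $\phi(0)^2\le\|\phi\|_2^2\le M$, we have $\kappa\ge1/12$ for large $T$. Also $h|\mathcal X|\ge2/5$.

Suppose the expected regret on $\theta_{\rm SD}(0)$ is at most $T\varepsilon/240$. By Lemma 3, the average of $\mathrm{KL}_x$ over $\mathcal X$ is then at most $1/8$.

Let $q_x$ and $q_x'$ be the expected fractions of rounds with $|I_t-x|<M$ under $u$ and $u^x$. The average of $q_x$ is at most $2M/|\mathcal X|\le1/4$. By (2) and Jensen's inequality, the average of $q'_x$ is at most $1/2$.

Pick $x$ with $q'_x\le1/2$. In $\theta_{\rm SD}(u^x)$, every $j$ with $|j-x|\ge M$ has gap $\varepsilon$, so the regret there is at least $T\varepsilon/2$.

Thus some SD instance has regret at least $T\varepsilon/240=(T\phi(0))^{2/3}/240$. Finally, $\phi(0)=\Omega(\ln\min\{K,T\})$. ∎

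## E Proof of Lemma 4

Let $B=\{k_0<\dots<k_r\}$, $N=\lceil K\ln K\rceil$ and $h=\lambda/(N-2K)$. For large $T$ we have $\eta\le h$.

**Placing the sensors on a grid.** Let $n_i=\lceil(C_{k_i}-C_{k_{i-1}}+\eta)/h\rceil$, $x_0=0$ and $x_i=n_1+\dots+n_i$. Then $x_r\le\lambda/h+2K=N$.

In each round, draw a fresh uniform cut from $\{x_{i-1}+1,\dots,x_i\}$ for every $i$. Assign the integer $x$ to sensor $k_i$, where $i$ is the number of cuts that are at most $x$. Thus $x_i$ always goes to $k_i$, every $x\le0$ goes to $k_0$, and every $x\ge N$ goes to $k_r$.

Let $U(x)$ indicate that the sensor assigned to $x$ disagrees with $w$, and let $F(x)=\mathbb EU(x)$. Then $F(x_i)=p_{k_iw}$. Since $p_{k_{i-1}k_i}\le n_ih$,
$$\mathbb P\{U(x)\ne U(x-1)\}\le h\quad\text{for all }x.\tag{6}$$

Let $W$ be the number of changes of $U$. Alignment gives $\mathbb EW\le C_{k_r}-C_{k_0}+r\eta$ and $\mathbb P\{W\ge1\}\ge p_{k_0k_r}\ge C_{k_r}-C_{k_0}-\eta$. Hence
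$$\mathbb P\{W\ge2\}\le\mathbb EW-\mathbb P\{W\ge1\}\le K\eta.\tag{7}$$

**A reconstruction formula.** Write $\nabla_df(x)=f(x+d)-f(x)$, and define
$$\mathcal Lf(x)=\frac4Nf(x)+\sum_{d=1}^N\frac{2f(x)-f(x+d)-f(x-d)}{d^2}.$$
This operator equals $(c+4/N)I-c\Pi$, where $c=2\sum_{d\le N}d^{-2}$ and $\Pi$ is convolution with a probability distribution. The Neumann series therefore gives a function $\Gamma\ge0$ with $\mathcal L\Gamma=\mathbf 1_{\{0\}}$ and $\sum_x\Gamma(x)=N/4$. So $\chi=4\Gamma/N$ is a probability distribution.

For $|\omega|\le\pi$ we have $\sum_{d\ge1}(2-2\cos d\omega)/d^2=\pi|\omega|-\omega^2/2$. The terms with $d>N$ sum to at most $4/N$. Hence the Fourier symbol of $\mathcal L$ satisfies
$$\hat{\mathcal L}(\omega)\ge\max\{4/N,\ \pi|\omega|-\omega^2/2\}.$$
Splitting the following integrals at $\omega=1/N$ gives
$$\Gamma(0)=\frac1\pi\int_0^\pi\frac{d\omega}{\hat{\mathcal L}(\omega)}\le\frac{\ln N}{\pi^2}+O(1),\qquad \|\chi\|_2^2=\frac{16}{\pi N^2}\int_0^\pi\frac{d\omega}{\hat{\mathcal L}(\omega)^2}=O(1/N).\tag{8}$$

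For any bounded $f$ and any integer $a$, summation by parts gives
$$f(a)=\sum_x\chi(x-a)f(x)+\sum_{d=1}^N\frac1{d^2}\sum_x\nabla_d\Gamma(x-a)\,\nabla_df(x).\tag{9}$$
Taking $f=\Gamma$ and $a=0$ shows that $\sum_dd^{-2}\|\nabla_d\Gamma\|_2^2\le\Gamma(0)$.

**One sweep.** A sweep has $2N$ independent rounds, all with $I_t=w$. It estimates the right side of (9) for $f=F$, simultaneously for all $a\in\{x_0,\dots,x_r\}$.

For each $d=1,\dots,N$, one round draws a uniform residue $\nu$ modulo $d$ and reads the sensors assigned to the integers $x\equiv\nu$. There are at most $N/d+3$ of them. It forms
$$Q_d=\frac1d\sum_{x\equiv\nu}\nabla_d\Gamma(x-a)\,\nabla_dU(x).$$
The mean of $Q_d$ is the $d$-th term of (9), and $|Q_d|\le N/2$. When $W\le1$, at most one summand is nonzero. By (6), $\mathbb E(\nabla_dU(x))^2\le dh$. Together with (7), this gives
$$\mathbb EQ_d^2\le\frac h{d^2}\|\nabla_d\Gamma\|_2^2+N^2K\eta.$$
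So these rounds have total variance at most $h\Gamma(0)+N^3K\eta$.

For each $x=1,\dots,N$, one further round reads $k_0$, $k_r$ and the sensor assigned to $x$. It forms
$$\chi(x-a)U(x)+\frac{U(0)}N\sum_{x'\le0}\chi(x'-a)+\frac{U(N)}N\sum_{x'>N}\chi(x'-a).$$
The sum of these $N$ quantities lies in $[0,1]$, and its mean is the first term of (9). Its variance is at most $2\|\chi\|_2^2+2/N=O(1/N)$.

A sweep thus gives an unbiased estimate of each $p_{kw}$, bounded in absolute value by $N^2$. By (8), and because $N^4K\eta\to0$, its variance is at most $(1+o(1))v$, where
$$v=\frac{\lambda\ln K}{\pi^2N}.$$
Each additional sensor costs at most $y$, so the regret of a sweep is at most $yN\ln N+O(N)=(1+o(1))\,yN\ln K$.

**Averaging.** Average
$$n=\Big\lceil\frac{2(1+\beta)\,v\ln T}{3\tau^2\varepsilon^2}\Big\rceil$$
independent sweeps, and subtract $C_w-C_k$ to obtain $\tilde e_{kw}$. Since $N^2\varepsilon=o(v)$, Bernstein's inequality bounds each tail at $\sigma\varepsilon$ by
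$$\exp\Big(-\frac{n\sigma^2\varepsilon^2}{(2+o(1))v}\Big)\le T^{-\sigma^2/(3\tau^2)}$$
for large $T$. Since $n\to\infty$, rounding is negligible, and the total regret is at most
$$(1+\beta+o(1))\,\frac{2\lambda y}{3\tau^2}\cdot\frac{\ln^2K\,\ln T}{\pi^2\varepsilon^2}=(1+\beta+o(1))\,\frac{2\lambda y}{3\tau^2}\,T\varepsilon.\qquad∎$$
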